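\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,dsfont,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\Ups}{\Upsilon}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\DPS}{\mathrm{DPS}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\title{\textbf{Duality between Upsilon-Information and Entanglement\\ and its Applications in Classical Communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}

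\begin{document}
\maketitle

\begin{abstract}
The Upsilon-information is the divergence of a quantum channel from a set of constant-bounded subchannels, and its R\'enyi versions are standard converse bounds for classical communication. We ask what this quantity becomes over many channel uses. For every finite-dimensional channel, we prove that its regularization equals the mutual information of the output state minus the regularized relative entropy of entanglement of that state, optimized over single-copy inputs. The usual semidefinite versions obey the same identity, with Rains-type sets in place of the separable states. As applications, we show that this expression is a strong converse bound on the classical capacity. We also show that the single-letter Upsilon-information of Wang, Fang and Tomamichel is a strong converse bound for all finite-dimensional channels, even with classical feedback. Finally, the semidefinite hierarchy of Fang and Fawzi does not collapse under regularization: each level is strictly improved by a higher one on some channel of dimension $27$.
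\end{abstract}

\tableofcontents

\section{Introduction}

The capacities of a quantum channel are mostly given by regularized formulas, so in practice they are estimated through converse bounds. Many such bounds follow one recipe: choose a set of objects that are useless for the task, and compute the divergence of the channel from this set. Fang and Fawzi~\cite{FF} applied the recipe to seven capacities with the geometric R\'enyi divergence, aiming at bounds that are single-letter, computable, general and strong converse. Two kinds of sets appear in their communication results.
\begin{itemize}
\item \textbf{Quantum and private communication.} The sets come from entanglement theory. They lead to the Rains information and to the relative entropy of entanglement.
\item \textbf{Classical communication.} The sets consist of \emph{constant-bounded subchannels}, whose outputs all lie below one fixed state. They lead to the \emph{Upsilon-information}~\cite{WFT}. A semidefinite subset $\cV_\beta$ is used in computations, and a hierarchy of larger sets is proposed in~\cite[Appendix B]{FF} as a route to better bounds.
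\end{itemize}
The two kinds have been developed separately. We ask whether they are related. More precisely, what does the Upsilon-information measure when arbitrarily many channel uses and all constant-bounded subchannels are allowed? The answer determines the best bound that this method can give.

\subsection{Main contributions}

\paragraph{Duality with entanglement}
Let $\omega_\rho$ be the joint state of reference and output when a purification of $\rho$ is sent through a finite-dimensional channel $\cN$. Let $\Ups_{cb}$ be the Upsilon-information with respect to all constant-bounded subchannels. We prove
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\frac1n\Ups_{cb}(\cN^{\ox n})=\sup_\rho\big[I(A:B)_{\omega_\rho}-E_R^\infty(\omega_\rho)\big],
\end{equation}
where $E_R^\infty$ is the regularized relative entropy of entanglement. The left side allows inputs entangled across channel uses, while the supremum on the right is over a single input. Each of the standard semidefinite subsets has its own dual set of states, listed in Table~\ref{tab}. Thus the bounds for classical communication and the bounds for quantum communication are complementary parts of the mutual information.

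\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Subchannels & Dual set $\cF$ & Regularized Upsilon-information\\
\midrule
$\cV_\zeta$ & Rains set $\PPT'$ & $\sup_\rho\,[I-E^\infty_{\PPT'}]$\\
$\cV_\beta$ & $\PPT_2$ of~\cite{WJZ} & $\sup_\rho\,[I-E^\infty_{\PPT_2}]$\\
$\cV^1_{cb}$ (first level) & PPT states & $\sup_\rho\,[I-E^\infty_{\PPT}]$\\
$\cV_{cb}$ & separable states & $\sup_\rho\,[I-E^\infty_R]$\\
\bottomrule
\end{tabular}
\caption{Instances of the duality. The bounds are non-increasing from top to bottom.}
\label{tab}
\end{table}

\paragraph{Applications in classical communication}
\begin{enumerate}
\item The quantity~\eqref{eq:intro} is a strong converse bound on the classical capacity. So is the single-letter Umegaki quantity $\Ups_\beta$, for every channel (Theorem~\ref{thm:unassisted}). The latter was proved in~\cite{WFT} for covariant channels, and the general case is recorded as open in~\cite[Section 6.1]{FF}.
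\item The regularization of $\Ups_\beta$ is a strong converse bound in the presence of classical feedback (Theorem~\ref{thm:feedback}). It never exceeds any of the three general bounds of~\cite{Bowen,DQSW,Ding}. For the amplitude damping channel we obtain an explicit bound. At damping $1/2$ it evaluates numerically to about $0.70$, compared with $0.77$ for the best of those three.
\item For every level of the hierarchy there is a channel on which a higher level is strictly better, by a fixed amount per channel use at every blocklength (Theorem~\ref{thm:hierarchy}). On these channels,~\eqref{eq:intro} is strictly below all the multi-copy bounds built on $\cV_\beta$, including those of~\cite{FST}.
\end{enumerate}
We do not claim an efficient algorithm for $E_R^\infty$. Any lower bound on it can be inserted in~\eqref{eq:intro}, and $\Ups_\beta$ is a single-letter convex program.

\paragraph{Earlier work}
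The difference $I-E_R$ was suggested as a measure of classical correlation in~\cite{HV}. An inequality of~\cite{BCY} shows that $I-E_R^\infty$ cannot increase under local channels, so it bounds the Holevo information at a fixed input. Related bounds on local state discrimination appear in~\cite{HMMOV}. To our knowledge, the identity with the Upsilon-information and the reduction to single-copy inputs are new. The identity is a relative of the entropy splitting for antiblocking pairs~\cite{CKLMS}, and polar sets play a similar role in~\cite{FFF}. For a fixed second channel, regularized channel divergences were recently shown to be continuous at R\'enyi order one~\cite{WY,SS}. Here the second map is optimized at each blocklength, over a set that need not be closed under tensor products.

\section{Preliminaries}

All systems are finite-dimensional and logarithms are binary. We write $\pi$ for the maximally mixed state, $X^\Gamma$ for the partial transpose on $B$, $X_+$ for the positive part, and $h_2$ for the binary entropy. The symbol $\|\cdot\|$ is the operator norm or the Euclidean norm. The Choi matrix $J_\cM$ is defined with the unnormalized vector $\Phi=\sum_i|ii\rangle$. For an operator $Y:A\to BE$, let $\cC_Y=\tr_E\,Y(\cdot)Y^\dagger$ and let $J_Y$ be its Choi matrix. From $X_{AB}\le|B|\,X_A\ox\1_B$ for $X\ge0$ we get
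\begin{equation}\label{eq:choi}
J_Y\le |B|\,\|Y\|^2\,\1 .
\end{equation}
For a channel $\cN$ we put $\omega_\rho=\sqrt{\rho_A}\,J_\cN\sqrt{\rho_A}$. The entanglement-assisted capacity is $C_E(\cN)=\max_\rho I(A:B)_{\omega_\rho}$.

\subsubsection*{Quantum divergences}
The relative entropy of a state $\omega$ from $X\ge0$ is $D(\omega\|X)=\tr\omega(\log\omega-\log X)$. It is non-increasing in $X$. The Golden--Thompson inequality gives
\begin{equation}\label{eq:var}
D(\omega\|\gamma)\ge\tr\omega\log M-\log\tr\gamma M
\end{equation}
for $M\geq 0$ whose support contains that of $\omega$. For a completely positive (CP) map $\cM$ we put $D(\cN\|\cM)=\sup_\rho D(\omega_\rho\|\sqrt\rho J_\cM\sqrt\rho)$.

\subsubsection*{Constant-bounded subchannels}
The following sets of CP maps are taken from~\cite{WXD,WFT,FF}. In each case $\cM$ belongs to the set if the condition holds for some state $\sigma_B$.
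\begin{align*}
\cV_{cb}&:\quad \cM(\rho)\le\sigma_B\ \text{ for all states }\rho,\\
\cV^1_{cb}&:\quad \1\ox\sigma_B-J_\cM=P+Q^\Gamma\ \text{ for some }P,Q\ge0,\\
\cV_\beta&:\quad \pm J_\cM^\Gamma\le R\ \text{ and }\ \pm R^\Gamma\le\1\ox\sigma_B\ \text{ for some }R,\\
\cV_\zeta&:\quad J_\cM\le K\ \text{ and }\ \pm K^\Gamma\le\1\ox\sigma_B\ \text{ for some }K.
\end{align*}
Minimizing $D(\cN\|\cM)$ over these sets defines $\Ups_{cb}$, $\Ups_1$, $\Ups_\beta$ and $\Ups_\zeta$. The bound $\widehat\Ups_\alpha$ of~\cite{FF} uses $\cV_\beta$ and the geometric R\'enyi divergence of order $\alpha\in(1,2]$, so $\Ups_\beta\le\widehat\Ups_\alpha$.

\section{Duality between Upsilon-information and entanglement}

This section establishes the duality for a general family of free states. The results are collected in Theorem~\ref{thm:main}.

\subsection{Definitions and key properties}

\begin{definition}
An \emph{admissible family} assigns to each bipartite system a compact convex set $\cF(A:B)$ of sub-normalized states. It contains the separable states, and it is closed under local channels and under tensor products. For $M\geq0$ and a state $\omega$, we put
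\[
h_\cF(M)=\max_{\gamma\in\cF}\tr M\gamma,\qquad E_\cF(\omega)=\min_{\gamma\in\cF}D(\omega\|\gamma),\qquad E_\cF^\infty(\omega)=\lim_{n\to\infty}\tfrac1nE_\cF(\omega^{\ox n}).
\]
\end{definition}
By subadditivity, the limit exists and equals the infimum over $n$. Four examples are $\SEP\subseteq\PPT\subseteq\PPT_2\subseteq\PPT'$, where~\cite{WJZ,Rains}
\[
\PPT_2=\{\gamma\ge0:\ \pm\gamma^\Gamma\le S\text{ for some $S$ with }\|S^\Gamma\|_1\le1\},\qquad
\PPT'=\{\gamma\ge0:\ \|\gamma^\Gamma\|_1\le1\}.
\]
We write $E_R=E_\SEP$.

\begin{definition}
The \emph{dual set} of $\cF$ is
\[
\cV_\cF=\big\{\cM:\ J_\cM=\sigma_B^{1/2}M\sigma_B^{1/2},\ \ \sigma_B\text{ a state},\ M\ge0,\ h_\cF(M)\le1\big\}.
\]
We put $\Ups_\cF(\cN)=\inf_{\cM\in\cV_\cF}D(\cN\|\cM)$ and
\[
\Xi_\cF(\omega)=I(A:B)_\omega-E^\infty_\cF(\omega),\qquad \Xi_\cF(\cN)=\sup_\rho\Xi_\cF(\omega_\rho).
\]
\end{definition}
We have $\Xi_\cF\ge0$, since $\omega_A\ox\omega_B\in\cF$. Lemma~\ref{lem:dict} in the appendix shows that the four examples give $\Ups_\cF=\Ups_{cb},\Ups_1,\Ups_\beta,\Ups_\zeta$, in this order.

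We call $\cF$ \emph{stable} if $h_\cF(M\ox M')\le h_\cF(M)h_\cF(M')$ for all $M,M'\geq0$. Then $\cV_\cF$ is closed under tensor products. The families $\PPT_2$ and $\PPT'$ are stable by Lemma~\ref{lem:dict}.

A CP map is \emph{covariant} if its Choi matrix commutes with $U_g\ox U'_g$, where $U$ and $U'$ are projective unitary representations of a finite group $G$. It is \emph{irreducibly covariant} if $U$ is irreducible.

\begin{theorem}[Main technical results]\label{thm:main}
Let $\cF$ be admissible, and let $\cN$ be a channel with Stinespring isometry $V:A\to BE$.
\begin{enumerate}
\item (One-shot inequality): Let $\omega$ be a state, $\tau=\tau_A\ox\tau_B$ a product state, and $M\ge0$ with $h_\cF(M)\le1$. Then
\[
D(\omega\|\tau^{1/2}M\tau^{1/2})+E_\cF(\omega)\ge I(A:B)_\omega .
\]
\item (Uniform approximation): For every $r>\Xi_\cF(\cN)$ there is $c>0$ such that, for all large $n$, some operator $W_n:A^n\to B^nE^n$ satisfies
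\[
\|V^{\ox n}-W_n\|\le2^{-cn}\qquad\text{and}\qquad 2^{-nr}\,\cC_{W_n}\in\cV_\cF .
\]
\item (Duality): The limit $\Ups_\cF^\infty(\cN)=\lim_n\frac1n\Ups_\cF(\cN^{\ox n})$ exists and equals $\Xi_\cF(\cN)$.
\item (Single-letter bound): If $\cF$ is stable, then $\Ups^\infty_\cF(\cN)\le\frac1m\Ups_\cF(\cN^{\ox m})$ for every $m\ge1$.
\item (Covariance): If $\cN$ is covariant, the supremum defining $\Xi_\cF(\cN)$ may be restricted to states $\rho$ that commute with every $U_g$.
\end{enumerate}
\end{theorem}

\begin{remark}
Item 4 does not follow from closure under tensor products alone, because $D(\cN\|\cM)$ can be strictly superadditive~\cite{FFRS}. The geometric R\'enyi divergence avoids this obstacle by being additive~\cite{FF}. Item 3 shows that the obstacle disappears once $\cM$ is chosen anew at each blocklength.
\end{remark}

\subsection{Detailed proofs}

For operators $K$ on $A$ and $L$ on $B$, and for $M\ge0$, we have
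\begin{equation}\label{eq:filter}
h_\cF\big((K\ox L)M(K\ox L)^\dagger\big)\le\|K\|^2\|L\|^2\,h_\cF(M).
\end{equation}
Indeed, if $K$ and $L$ are contractions, then $K^\dagger$ and $L^\dagger$ are Kraus operators of local channels. So for $\gamma\in\cF$ the operator $(K\ox L)^\dagger\gamma(K\ox L)$ lies below an element of $\cF$.

\begin{proof}[Proof of Item 1]
We use Lieb's triple matrix inequality, as in the uncertainty relations of~\cite{FL}. In the form given in~\cite{SBT}, it states that positive definite $X,\tau,\gamma$ satisfy
\begin{equation}\label{eq:lieb}
\tr e^{\ln X-\ln\tau+\ln\gamma}\le\int_{\mathbb R}\tr\big[\gamma\,\tau^{-\frac{1+it}2}X\tau^{-\frac{1-it}2}\big]\,d\nu(t)
\end{equation}
for a fixed probability measure $\nu$.

Let $X=\tau^{1/2}M\tau^{1/2}$ and $\gamma\in\cF$. Mixing $M$ with $\1$ and $\gamma$ with $\pi$, with weight $\epsilon$, increases each of $D(\omega\|X)$ and $D(\omega\|\gamma)$ by at most $-\log(1-\epsilon)$. So we may assume $M,\gamma>0$. We may also assume that $\omega$ is supported in the support projector $P$ of $\tau$, since otherwise $D(\omega\|X)=\infty$. Then $D(\omega\|\gamma)\ge D(\omega\|P\gamma P)$ by data processing. On the range of $P$, the Gibbs variational principle and~\eqref{eq:lieb} give
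\begin{align*}
D(\omega\|X)+D(\omega\|P\gamma P)-D(\omega\|\tau)
&\ge-\log\tr e^{\ln X-\ln\tau+\ln P\gamma P}\\
&\ge-\log\int\tr\big[\gamma\,\tau^{-it/2}M\tau^{it/2}\big]d\nu(t)\ \ge\ 0 .
\end{align*}
The last step follows from~\eqref{eq:filter}, since $\tau^{-it/2}$ is a product of local contractions. Finally, $D(\omega\|\tau)\ge I(A:B)_\omega$.
\end{proof}

For Item 2 we use the de Finetti state of~\cite{CKR}, which plays a similar role for the Rains information in~\cite{TWW}. Let $u_A=\int\rho^{\ox n}d\rho$, with the Hilbert--Schmidt measure on the states of $A$. Define $u_B$ in the same way, and put $u=u_A\ox u_B$ and $v_n=(n+1)^{|A|^2+|B|^2}$. The state $u_A$ is positive definite, commutes with all permutation-invariant operators, and satisfies
\begin{equation}\label{eq:univ}
\rho_n\le v_n\,u_A\quad\text{for every permutation-invariant state $\rho_n$ on $A^n$.}
\end{equation}
The same holds for $u_B$. On vectors $\xi\in(ABE)^{\ox n}$ we define
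\[
\|\xi\|_*^2=h_\cF\big(u^{-1/2}\,\tr_{E^n}\proj\xi\,u^{-1/2}\big)=\max_{\gamma\in\cF}\|\gamma^{1/2}u^{-1/2}\xi\|^2 .
\]
This is a norm, and it is invariant under permutations of the $n$ copies. For $K$ on $A^n$, $L$ on $B^n$ and a unitary $Q$ on $E^n$, Eq.~\eqref{eq:filter} gives
\begin{equation}\label{eq:norm}
\|(K\ox L\ox Q)\xi\|_*\le\|u_A^{-1/2}Ku_A^{1/2}\|\;\|u_B^{-1/2}Lu_B^{1/2}\|\;\|\xi\|_* .
\end{equation}

In the next two lemmas, $\psi\in ABE$ is a unit vector and $\omega=\tr_E\proj\psi$. The constants and the thresholds on $n$ depend only on $\delta$ and the dimensions. In particular, they do not depend on $\psi$.

\begin{lemma}[Constant overlap]\label{lem:overlap}
For $\delta\in(0,1)$ there is $\kappa>0$ such that, for all large $n$, some vector $\xi$ satisfies
\[
\|\xi\|\le1,\qquad|\langle\psi^{\ox n}|\xi\rangle|\ge\kappa,\qquad\|\xi\|_*^2\le v_n^2\,2^{n(\Xi_\cF(\omega)+4\delta)} .
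\]
\end{lemma}
\begin{proof}
Put $d=|A||B|$, $\kappa=\delta/(4+4\log d)$ and $\lambda=2^{n(E_\cF^\infty(\omega)-\delta)}$. We first find $0\le T\le\1$ with
\begin{equation}\label{eq:test}
\tr T\omega^{\ox n}\ge2\kappa,\qquad h_\cF(T)\le1/\lambda .
\end{equation}
If $\lambda\le1$, take $T=\1$. Otherwise let $\gamma\in\cF$ and $X=(\gamma+\pi)/2\in\cF$. Then $\omega^{\ox n}\le2d^nX$ and $2\lambda X\ge\lambda\gamma$. Lemma~\ref{lem:hockey} with threshold $2\lambda$ gives
\[
nE^\infty_\cF(\omega)\le D(\omega^{\ox n}\|X)\le\log\lambda+4+(1+n\log d)\tr(\omega^{\ox n}-\lambda\gamma)_+ .
\]
Hence $\tr(\omega^{\ox n}-\lambda\gamma)_+\ge2\kappa$ when $n\ge8/\delta$. By the minimax theorem,
\[
\max_{0\le T\le\1}\big[\tr T\omega^{\ox n}-\lambda h_\cF(T)\big]=\min_{\gamma\in\cF}\tr(\omega^{\ox n}-\lambda\gamma)_+\ge2\kappa,
\]
and a maximizer satisfies~\eqref{eq:test}.

Let $\Pi_A$ project onto the eigenspaces of $\omega_A^{\ox n}$ with eigenvalue at least $2^{-n(H(A)+\delta)}$, and define $\Pi_B$ likewise. Let $\Pi$ project onto the eigenspaces of $\omega^{\ox n}$ with eigenvalue at most $2^{-n(H(AB)-\delta)}$. By Chebyshev's inequality, each of the three projectors has probability $1-O(1/n)$ in $\psi^{\ox n}$. This is uniform in $\psi$, because the variance of the surprisal is bounded in terms of the dimension. So for large $n$ the vector
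\[
\xi=(\Pi_A\ox\Pi_B)\,T\,\Pi\,\psi^{\ox n}
\]
has overlap at least $\kappa$ with $\psi^{\ox n}$. Since $T^2\le T$,
\[
\tr_{E^n}\proj\xi\le2^{-n(H(AB)-\delta)}(\Pi_A\ox\Pi_B)T(\Pi_A\ox\Pi_B).
\]
Eq.~\eqref{eq:univ} gives $\|u_A^{-1/2}\Pi_A\|^2\le v_n2^{n(H(A)+\delta)}$, and similarly for $B$. The bound on $\|\xi\|_*$ now follows from~\eqref{eq:filter} and~\eqref{eq:test}.
\end{proof}

We next amplify the overlap with a low-degree polynomial. This is an established device, which comes from approximations of the AND function~\cite{KLS,BCWZ} and is used, for example, in area laws~\cite{ALV}.

\begin{lemma}[Amplification]\label{lem:amp}
For $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, some vector $\xi$ satisfies
\[
\|\xi-\psi^{\ox n}\|\le2^{-cn},\qquad\|\xi\|_*^2\le2^{n(\Xi_\cF(\omega)+6\delta)} .
\]
\end{lemma}
\begin{proof}
For $\theta\in(0,1/2)$, let $\mathcal W$ be the set of tensor products of Weyl operators on the $3n$ systems $A_i,B_i,E_i$ that act nontrivially on at most $\theta n$ of the $n$ copies. Its size $w$ is at most $2^{nh_2(\theta)}(|A||B||E|)^{2\theta n}$. Fix $\theta$ so small that $w^3\le2^{n\delta}$.

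Write $U=U_A\ox U_B\ox U_E$ for $U\in\mathcal W$. The state $w^{-1}\sum_UU_Au_AU_A^\dagger$ is permutation invariant. So~\eqref{eq:univ} gives $U_Au_AU_A^\dagger\le wv_nu_A$ for each $U$, and the same holds on $B$. By~\eqref{eq:norm},
\begin{equation}\label{eq:weyl}
\|U\eta\|_*\le wv_n\|\eta\|_*\qquad\text{for all }U\in\mathcal W\text{ and all }\eta .
\end{equation}

The operator $N=\sum_{i=1}^n(\1-\proj\psi)_i$ has spectrum in $\{0,\dots,n\}$, and its kernel is spanned by $\psi^{\ox n}$. Let $p$ be the polynomial of Lemma~\ref{lem:poly}, of degree at most $\theta n$. Then $\|p(N)\|\le1$ and $\|p(N)-\proj\psi^{\ox n}\|\le2^{-an}$. The degree bound gives $p(N)=\sum_{U\in\mathcal W}c_UU$. By orthogonality of the Weyl operators, $\sum_U|c_U|^2\le1$, and hence $\sum_U|c_U|\le\sqrt w$.

Take $\xi_0$ from Lemma~\ref{lem:overlap} and put $\xi=p(N)\xi_0/\langle\psi^{\ox n}|\xi_0\rangle$. Then $\|\xi-\psi^{\ox n}\|\le2^{-an}/\kappa$, and~\eqref{eq:weyl} gives
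\[
\|\xi\|_*^2\le\kappa^{-2}w^3v_n^2\,\|\xi_0\|_*^2\le\kappa^{-2}v_n^4\,2^{n(\Xi_\cF(\omega)+5\delta)} .
\]
The claim follows with $c=a/2$.
\end{proof}

\begin{proof}[Proof of Item 2]
Choose $\delta\in(0,1)$ with $\Xi_\cF(\cN)+7\delta\le r$. Put $\Psi=(\1\ox V)\Phi$, so that $\psi_\rho=\sqrt{\rho_A}\,\Psi$ purifies $\omega_\rho$. By Carath\'eodory's theorem, $u_A$ is a finite convex combination $\sum_iq_i\rho_i^{\ox n}$. The operators $K_i=u_A^{-1/2}\sqrt{\rho_i}^{\,\ox n}$ commute with $u_A$, have $\|K_i\|^2\le v_n$, and satisfy
\[
\sqrt{u_A}\,\Psi^{\ox n}=\sum_iq_iK_i\,\psi_{\rho_i}^{\ox n}.
\]
Let $\xi_i$ approximate $\psi_{\rho_i}^{\ox n}$ as in Lemma~\ref{lem:amp}. Let $\xi$ be the average of $\sum_iq_iK_i\xi_i$ over all permutations of the copies. By the triangle inequality and~\eqref{eq:norm}, for large $n$,
\[
\|\xi-\sqrt{u_A}\,\Psi^{\ox n}\|^2\le v_n4^{-cn},\qquad\|\xi\|_*^2\le v_n2^{n(r-\delta)}\le2^{nr}.
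\]
Define $W_n$ by $\xi=(\sqrt{u_A}\ox W_n)\Phi^{\ox n}$. The second bound reads
\begin{equation}\label{eq:cost}
h_\cF\big(u_B^{-1/2}J_{W_n}u_B^{-1/2}\big)\le2^{nr},
\end{equation}
so $2^{-nr}\cC_{W_n}\in\cV_\cF$. With $Z=V^{\ox n}-W_n$, the first bound reads $\tr[u_A(Z^\dagger Z)^{\mathsf T}]\le v_n4^{-cn}$. The operator $(Z^\dagger Z)^{\mathsf T}$ is permutation invariant, because $\xi$ is. Applying~\eqref{eq:univ} to its normalized top eigenprojector gives $\|Z\|^2\le v_n^24^{-cn}$. Replacing $c$ by $c/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Item 3]
On the input $\rho^{\ox n}$, every $\cM\in\cV_\cF$ produces an operator $\tau^{1/2}M\tau^{1/2}$ with $\tau=\rho^{\ox n}\ox\sigma_{B^n}$. Item 1 gives
\[
\Ups_\cF(\cN^{\ox n})\ge nI(A:B)_{\omega_\rho}-E_\cF(\omega_\rho^{\ox n}).
\]
Hence $\liminf_n\frac1n\Ups_\cF(\cN^{\ox n})\ge\Xi_\cF(\cN)$.

Conversely, let $r>\Xi_\cF(\cN)$, and take $W_n$ and $Z$ as above. By~\eqref{eq:cost}, the matrix $J_\cM=\frac12(2^{-nr}J_{W_n}+\1\ox u_B)$ defines a map in $\cV_\cF$. For any state $\rho$ on $A^n$, put $\omega=\sqrt\rho J_\cN^{\ox n}\sqrt\rho$ and $X=\sqrt\rho J_\cM\sqrt\rho$. Then $\frac12\le\tr X\le1$, since $\rho\ox u_B\in\cF$. Eqs.~\eqref{eq:choi} and~\eqref{eq:univ} give $\omega\le2v_n|B|^{2n}X$. From $J_\cN^{\ox n}\le2J_{W_n}+2J_Z$ we get
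\[
\tr(\omega-2^{nr+2}X)_+\le2\|Z\|^2\le2\cdot4^{-cn}.
\]
Lemma~\ref{lem:hockey} now gives $D(\omega\|X)\le nr+5+o(1)$, uniformly in $\rho$. Hence $\limsup_n\frac1n\Ups_\cF(\cN^{\ox n})\le r$.
\end{proof}

\begin{proof}[Proof of Item 4]
If $\cM\in\cV_\cF$, then $\cM^{\ox n}\in\cV_\cF$. Item 1 and the additivity of $D$ on product states give
\[
nI(A:B)_{\omega_\rho}-E_\cF(\omega_\rho^{\ox n})\le nD(\omega_\rho\|\sqrt\rho J_\cM\sqrt\rho)\le nD(\cN\|\cM).
\]
By Item 3, $\Ups^\infty_\cF(\cN)\le\Ups_\cF(\cN)$. Now apply this to $\cN^{\ox m}$ and use $\Ups^\infty_\cF(\cN^{\ox m})=m\Ups^\infty_\cF(\cN)$.
\end{proof}

\begin{proof}[Proof of Item 5]
Put $\rho_g=U_g\rho U_g^\dagger$ and $\bar\rho=|G|^{-1}\sum_g\rho_g$, and let $r>\Xi_\cF(\omega_{\bar\rho})$. Take $\xi$ from Lemma~\ref{lem:amp} for $\psi_{\bar\rho}$, with $\|\xi\|_*^2\le2^{nr}$. Then
\[
X=\tfrac12\big(2^{-nr}\tr_{E^n}\proj\xi+u\big)=u^{1/2}Mu^{1/2}\quad\text{with}\quad h_\cF(M)\le1 .
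\]
We have $\omega_{\bar\rho}^{\ox n}\le2v_n^2(|A||B|)^nX$. As in Item 3, Lemma~\ref{lem:hockey} gives $D(\omega_{\bar\rho}^{\ox n}\|X)\le nr+O(1)$.

Apply to each copy of $A$ the instrument with Kraus operators
\begin{equation}\label{eq:instr}
K_g=|G|^{-1/2}\rho_g^{1/2}\bar\rho^{-1/2},
\end{equation}
completed by the projector onto $\ker\bar\rho$. On $\omega_{\bar\rho}^{\ox n}$, the outcome $\mathbf g\in G^n$ is uniform. By covariance, it leaves a state $\omega_{\mathbf g}$ that equals $\omega_\rho^{\ox n}$ up to local unitaries. Let $q_{\mathbf g}=\tr K_{\mathbf g}u_AK_{\mathbf g}^\dagger$, so that $\sum q_{\mathbf g}\le1$. The polar decomposition of $K_{\mathbf g}u_A^{1/2}$ shows that $X_{\mathbf g}=K_{\mathbf g}XK_{\mathbf g}^\dagger/q_{\mathbf g}$ has the form required in Item 1. By data processing,
\[
D(\omega_{\bar\rho}^{\ox n}\|X)\ge\sum_{\mathbf g}|G|^{-n}\Big[D(\omega_{\mathbf g}\|X_{\mathbf g})+\log\frac{|G|^{-n}}{q_{\mathbf g}}\Big]\ge nI(A:B)_{\omega_\rho}-E_\cF(\omega_\rho^{\ox n}).
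\]
Hence $\Xi_\cF(\omega_\rho)\le\Xi_\cF(\omega_{\bar\rho})$.
\end{proof}

\section{Classical communication}

\subsection{Backgrounds}

Let $C$ be the unassisted classical capacity. Let $C^\leftarrow$ be the capacity when the receiver may send classical messages to the sender before each channel use. Both parties have unlimited local quantum memory and share no initial entanglement. The strong converse capacities $C^\dagger$ and $C^{\leftarrow,\dagger}$ are the smallest rates above which the success probability must tend to zero.

Semidefinite strong converse bounds on $C$ were found in~\cite{WXD}. The smaller quantity $\Ups_\beta$ was introduced in~\cite{WFT} and shown to be a strong converse bound for covariant channels. For general channels, the available bounds of this type use larger divergences: the geometric one in~\cite{FF}, and the $\#$ divergence on several copies in~\cite{FST}. With feedback, three general upper bounds are $C_E$~\cite{Bowen}, the maximum output entropy~\cite{DQSW}, and $\widehat\Ups_\alpha$~\cite{Ding}.

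\subsection{Summary of results}

In Section~\ref{sec:un} we show $C^\dagger\le\Ups^\infty_{cb}$, and in Section~\ref{sec:fb} we show $C^{\leftarrow,\dagger}\le\Ups_\beta^\infty$. In both cases the success probability decays exponentially. Both proofs replace $V^{\ox n}$ by the operator $W_n$ of Theorem~\ref{thm:main}. Section~\ref{sec:ex} evaluates the bounds on examples.

\subsection{Unassisted classical capacity}\label{sec:un}

\begin{theorem}[Main result 1]\label{thm:unassisted}
For every channel $\cN$ and $\alpha\in(1,2]$,
\[
C(\cN)\le C^\dagger(\cN)\le\sup_\rho\big[I(A:B)_{\omega_\rho}-E_R^\infty(\omega_\rho)\big]\le\Ups_\beta^\infty(\cN)\le\Ups_\beta(\cN)\le\widehat\Ups_\alpha(\cN).
\]
\end{theorem}
\begin{proof}
The third inequality follows from Item 3 of Theorem~\ref{thm:main} and $\SEP\subseteq\PPT_2$. The fourth is Item 4. It remains to prove the second.

Consider a code for $n$ uses with $k$ messages, codewords $\varrho_x$ and decoding measurement $\{\Lambda_x\}$. The formula
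\[
s(Y)^2=\frac1k\sum_x\tr\Lambda_x\cC_Y(\varrho_x)
\]
defines a seminorm with $s(Y)\le\|Y\|$, and the success probability is $s(V^{\ox n})^2$. Let $r>\Xi_\SEP(\cN)$, and take $W_n$ from Item 2. Since $2^{-nr}\cC_{W_n}$ is constant-bounded, $s(W_n)^2\le2^{nr}/k$. Therefore
\[
s(V^{\ox n})\le\sqrt{2^{nr}/k}+2^{-cn},
\]
which decays exponentially at every rate above $r$.
\end{proof}

\subsection{Feedback-assisted classical capacity}\label{sec:fb}

\begin{theorem}[Main result 2]\label{thm:feedback}
For every channel $\cN$,
\[
C^\leftarrow(\cN)\le C^{\leftarrow,\dagger}(\cN)\le\Ups_\beta^\infty(\cN)\le\sup_\rho\big[I(A:B)_{\omega_\rho}-E^\infty_{\PPT'}(\omega_\rho)\big].
\]
Moreover, $\Ups^\infty_\beta(\cN)$ is at most $\Ups_\beta(\cN)$ and at most $\max_\rho\min\{I(A:B),H(A),H(B)\}_{\omega_\rho}$.
\end{theorem}
\begin{proof}
The comparisons follow from Theorem~\ref{thm:main}, the inclusion $\PPT_2\subseteq\PPT'$, and the inequality
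\[
E^\infty_{\PPT'}\ge\max\{0,\ H(A)-H(AB),\ H(B)-H(AB)\},
\]
which combines the Rains bound~\cite{Rains} with the hashing inequality~\cite{DW}. We now prove the strong converse.

Consider a protocol with $m$ uses and $k$ messages. Given the message $x$ and the full feedback transcript $f$, the sender prepares a state $\varrho_{x,f}$ on the $m$ inputs. The receiver's operations define a measurement $\{\Lambda_{f,x}\}$ on the $m$ outputs, whose outcome is the transcript together with the guess. Define the seminorm
\[
s(Y)^2=\frac1k\sum_{x,f}\tr\Lambda_{f,x}\,\cC_Y(\varrho_{x,f}).
\]
It has two properties.
\begin{enumerate}
\item[(a)] $s(Y_1\ox\dots\ox Y_m)\le\prod_i\|Y_i\|$. Indeed, for contractions $Y_i$, the square of the left side is the success probability of the protocol run with the trace non-increasing maps $\cC_{Y_i}$.
\item[(b)] If $\lambda^{-1}\cC_Y\in\cV_{cb}$, then $s(Y)^2\le\lambda/k$.
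\end{enumerate}

Fix such a protocol for $\cN$, with success probability $p$. Running $n$ independent copies in parallel gives a protocol with $m$ uses of $\cN^{\ox n}$, $k^n$ messages and success probability $p^n$. From now on, $s$ is the seminorm of this larger protocol.

Let $r>\Ups^\infty_\beta(\cN)$. By Item 2 for $\PPT_2$, we can write $V^{\ox n}=W_n+Z$ with $\|Z\|\le2^{-cn}$ and $\|W_n\|\le2$. Both $2^{-nr}\cC_{W_n}$ and, by~\eqref{eq:choi}, $|B|^{-2n}\cC_Z$ lie in $\cV_{\PPT_2}$. By stability, all their tensor products are constant-bounded. Fix $\theta>0$ and expand $(W_n+Z)^{\ox m}$ into $2^m$ terms. Apply (a) to the terms with more than $\theta m$ factors $Z$, and (b) to the others. This gives
\[
p^{n/2}\le4^m\,2^{-cn\theta m}+2^m\big(2^{nmr}|B|^{2n\theta m}k^{-n}\big)^{1/2}.
\]
Take the power $2/n$ and let $n\to\infty$ with $m$ fixed:
\[
p\le\max\big\{2^{-2c\theta m},\ 2^{m(r+2\theta\log|B|)}/k\big\}.
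\]
The constant $c$ does not depend on the protocol. At every rate above $r$, a small $\theta$ makes both terms decay exponentially in $m$.
\end{proof}

\subsection{Examples}\label{sec:ex}

\subsubsection*{Entanglement-breaking and PPT channels}
If $\cN$ is entanglement breaking, every $\omega_\rho$ is separable, and so $\Ups_{cb}^\infty(\cN)=C_E(\cN)$. In the same way, $\Ups_\beta^\infty(\cN)=C_E(\cN)$ whenever $J_\cN$ is PPT. On these channels the respective regularized bounds offer no improvement on $C_E$.

\subsubsection*{Irreducibly covariant channels}
Here $C_E=I(A:B)_{\omega_\pi}$, and Item 5 gives
\[
\Ups_\cF^\infty(\cN)+E_\cF^\infty(\omega_\pi)=C_E(\cN).
\]
Such channels can be simulated by teleportation. So their two-way assisted quantum and private capacities satisfy $Q^\leftrightarrow\le E^\infty_{\PPT'}(\omega_\pi)$ and $P^\leftrightarrow\le E^\infty_R(\omega_\pi)$~\cite{Rains,TWW,PLOB}. We obtain
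\[
C^\dagger+P^\leftrightarrow\le C_E\qquad\text{and}\qquad C^{\leftarrow,\dagger}+Q^\leftrightarrow\le C_E .
\]
Both are equalities for the erasure channel and for the qubit dephasing channel.

\subsubsection*{Amplitude damping channel}
Let $\mathcal A_p$ be the amplitude damping channel with damping probability $p\in(0,1)$. For this channel the computations in~\cite{FF} show no improvement of $\widehat\Ups_\alpha$ over the earlier value $\log(1+\sqrt{1-p})$.

\begin{corollary}
The strong converse capacity $C^{\leftarrow,\dagger}(\mathcal A_p)$ is at most
\[
\max_{0\le x\le1}\bigg\{h_2(x)+h_2((1-p)x)-h_2(px)-(1+px)\bigg[1-h_2\bigg(\frac12+\frac{\sqrt{(1-p)x(1-x)}}{1+px}\bigg)\bigg]\bigg\}.
\]
\end{corollary}
\begin{proof}
The channel is covariant under the Pauli $Z$ operator. By Item 5, it suffices to evaluate the last bound in the display of Theorem~\ref{thm:feedback} at $\rho=\mathrm{diag}(1-x,x)$. The first three terms above are $I(A:B)_{\omega_\rho}$. For $0\le y<1$, let
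\[
M=\proj{00}+\proj{11}+y\big(|00\rangle\!\langle11|+|11\rangle\!\langle00|\big)+(1-y^2)\proj{10}\ \ge0 .
\]
The eigenvalues of $M^\Gamma$ are $1$ and $-y^2$, so $h_{\PPT'}(M^{\ox n})\le1$ for all $n$. Put $a=(1+px)/2$ and $b=\sqrt{(1-p)x(1-x)}$. By~\eqref{eq:var},
\[
E^\infty_{\PPT'}(\omega_\rho)\ge\tr\omega_\rho\log M=(a+b)\log(1+y)+(a-b)\log(1-y).
\]
The choice $y=b/a$ gives the claim.
\end{proof}
At $p=1/2$ the maximum is numerically about $0.697$, attained near $x=0.54$. In comparison, $\log(1+\sqrt{1/2})\approx0.772$, while $C_E$ and the maximum output entropy both equal $1$.

\section{The hierarchy of constant-bounded subchannels}

\subsection{Backgrounds}

A state lies in $\DPS_k$ if it has an extension on $AB_1\dots B_k$ with two properties~\cite{DPS}. The extension is supported on the symmetric subspace of the $B$ systems, and it stays positive when any subset of them is transposed. These sets are convex and closed under local channels and tensor products.

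The hierarchy of~\cite[Appendix B]{FF} consists of the sets
\[
\cV^k_{cb}=\big\{\cM\text{ CP}:\ \text{for some state $\sigma_B$, }\ \tr[(\1\ox\sigma_B-J_\cM)\gamma]\ge0\ \text{ for all }\gamma\in\DPS_k\big\}.
\]
Let $\Ups_k$ be the associated Upsilon-information. Theorem~\ref{thm:main} covers the first level and the full set $\cV_{cb}$. The intermediate levels need a separate argument, because the cone over $\DPS_k$ is not invariant under filters on $B$.

There is a reason to suspect that a fixed level gains nothing over many channel uses. Call a state \emph{$k$-extendible} if it has a permutation-invariant extension on $AB_1\dots B_k$. For every state $\omega$, the mixture $\frac1k\omega+\frac{k-1}k\omega_A\ox\pi$ is $k$-extendible. So the relative entropy from the $k$-extendible states is at most $\log k$, and it vanishes after regularization.

\subsection{Summary of results}

We show that the hierarchy nevertheless does not collapse. Let $\Delta_k(\omega)$ be the minimum of $\frac12\|\omega-\gamma\|_1$ over $k$-extendible states $\gamma$.

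\begin{theorem}[Main result 3]\label{thm:hierarchy}
Let $\cN$ be irreducibly covariant with $\cN(\pi_A)=\pi_B$, and let $\omega=\omega_\pi$. The following hold for all $n\geq1$.
\begin{enumerate}
\item If $\omega\in\DPS_k$, then $\frac1n\Ups_k(\cN^{\ox n})=C_E(\cN)$.
\item If $k$ is even, then $\frac1n\Ups_k(\cN^{\ox n})\le C_E(\cN)-\Delta_k(\omega)^2/(4k+4)$.
\end{enumerate}
Consequently, for every $k$ there are $k'>k$, $\eta>0$ and a channel with $|A|=|B|=27$ such that
\[
\Ups_{k'}(\cN^{\ox n})\le\Ups_k(\cN^{\ox n})-\eta n\qquad\text{for all }n.
\]
\end{theorem}
These channels have PPT Choi matrices, so they also satisfy $\Ups_{cb}^\infty<\Ups_\beta^\infty=C_E$.

\subsection{Some detailed proofs}

Products of replicas have been used to bound the output norms of channels~\cite{GLR}. The next lemma shows that a bound of this kind is already enforced at level $k$.

\begin{lemma}\label{lem:replica}
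Let $k$ be even and $M_{AB}$ Hermitian. Every $\gamma\in\DPS_k$ satisfies
\[
\tr\gamma M\le\|M_{AB_1}M_{AB_2}\cdots M_{AB_k}\|^{1/k}.
\]
\end{lemma}
\begin{proof}
Write $\gamma$ also for the extension. Put $Y_j=M_{AB_1}\cdots M_{AB_j}$, with $Y_0=\1$. The numbers $\tr\gamma Y_j$ are real by permutation invariance. They define a linear functional on real polynomials of degree at most $k$, by $\ell(t^j)=\tr\gamma Y_j$.

Let $q(t)=\sum_{j\le k/2}c_jt^j$ and $Q=\sum_jc_jY_j$. Let $C$ and $C'$ be the two halves of $B_1\dots B_k$, and let $F$ swap them. Permutation invariance and $\gamma F=\gamma$ give
\[
\ell(q^2)=\tr\big[\gamma\,Q_{AC}^\dagger Q_{AC'}\big]=\tr\big[\gamma\,Q_{AC'}^\dagger F\,Q_{AC'}\big]=\tr\big[\gamma^{\mathsf T_C}\,Q_{AC'}^\dagger F^{\mathsf T_C}Q_{AC'}\big]\ge0,
\]
since $\gamma^{\mathsf T_C}\ge0$ and $F^{\mathsf T_C}\ge0$. Put $\mu=\ell(t)=\tr\gamma M$. The polynomial $t^k-\mu^k-k\mu^{k-1}(t-\mu)$ is nonnegative on $\mathbb R$, so it is a sum of squares. Applying $\ell$ gives $\mu^k\le\tr\gamma Y_k\le\|Y_k\|$.
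\end{proof}

\begin{lemma}\label{lem:witness}
For every state $\omega$ and every even $k$ there is $M>0$ such that
\[
\tr\omega\log M\ge\frac{\Delta_k(\omega)^2}{4k+4}\qquad\text{and}\qquad h_{\DPS_k}(M^{\ox n})\le1\ \text{ for all }n.
\]
If $\omega$ commutes with all $U_g\ox U_g'$, then $M$ can be chosen to commute with them too.
\end{lemma}
\begin{proof}
Write $\Delta=\Delta_k(\omega)$. By the minimax theorem there is $0\le T\le\1$ with $\tr T\omega=s+\Delta$, where $s$ is the maximum of $\tr T\gamma$ over $k$-extendible states. This maximum is the largest eigenvalue of $\frac1k\sum_iT_{AB_i}$. So $S=T-s\1$ satisfies
\[
\|S\|\le1,\qquad\sum_iS_{AB_i}\le0,\qquad\tr S\omega=\Delta .
\]
Averaging $S$ over the symmetries of $\omega$ preserves these properties.

Put $\epsilon=\Delta/(2k+2)$. Since $0\le\1+\epsilon\sum_iS_{AB_i}\le\1$, expanding the product gives
\[
\Big\|\prod_{i=1}^k(\1+\epsilon S_{AB_i})\Big\|\le1+\big[(1+\epsilon)^k-1-k\epsilon\big]\le e^{k^2\epsilon^2}.
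\]
Hence $M=e^{-k\epsilon^2}(\1+\epsilon S)$ has $\|M_{AB_1}\cdots M_{AB_k}\|\le1$. This norm is multiplicative under tensor products, so Lemma~\ref{lem:replica} gives $h_{\DPS_k}(M^{\ox n})\le1$. Finally, $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$. Therefore $\tr\omega\ln M\ge\epsilon\Delta-(k+1)\epsilon^2=\Delta^2/(4k+4)$, which implies the bound in bits.
\end{proof}

\begin{remark}
Together with~\eqref{eq:var}, Lemma~\ref{lem:witness} gives the dimension-free inequality $E_R^\infty(\omega)\ge\Delta_k(\omega)^2/(4k+4)$ for even $k$. It implies the known faithfulness of $E_R^\infty$~\cite{Piani}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Both marginals of $\omega$ are maximally mixed, so $C_E=\log(|A||B|)-H(\omega)$.

Let $M>0$ commute with all $U_g\ox U'_g$ and satisfy $h_{\DPS_k}(M^{\ox n})\le1$. Put $J_\cM=M/|B|$, so that $\cM^{\ox n}\in\cV^k_{cb}$ with $\sigma=\pi$. The maps $\cN^{\ox n}$ and $\cM^{\ox n}$ are irreducibly covariant under the same representation of $G^n$. Data processing under the instrument~\eqref{eq:instr} for this group shows that the maximally entangled input is optimal. Hence
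\[
\Ups_k(\cN^{\ox n})\le nD\big(\omega\,\big\|\,M/(|A||B|)\big)=n\,[\,C_E-\tr\omega\log M\,].
\]
Lemma~\ref{lem:witness} now gives part 2, and $M=\1$ gives the upper bound in part 1.

For the lower bound in part 1, let $\cM\in\cV^k_{cb}$ act on $n$ copies, and put $X=J_\cM/|A|^n$. Since $\omega^{\ox n}\in\DPS_k$ and $\omega_B=\pi$, we have $\tr\omega^{\ox n}X\le(|A||B|)^{-n}$. By concavity of the logarithm,
\[
D(\omega^{\ox n}\|X)\ge-nH(\omega)-\log\tr\omega^{\ox n}X\ge nC_E .
\]

It remains to construct the channel. For every $k$ there is an entangled two-qutrit state $\omega_0\in\DPS_k$~\cite{DPS,Fawzi}. Let $P_s$, for $s\in\mathbb Z_3^2$, be the Weyl operators. On $A=A_0A'$ and $B=B_0B'$, put
\[
\omega=\frac1{81}\sum_{s,t}(P_s\ox P_t)\,\omega_0\,(P_s\ox P_t)^\dagger\ox\proj t_{A'}\ox\proj s_{B'} .
\]
Both marginals are maximally mixed, so $27\omega$ is the Choi matrix of a unital channel. The state is invariant under three kinds of unitaries:
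\begin{itemize}
\item a Weyl operator on $A_0$ together with the matching shift on $B'$;
\item a Weyl operator on $B_0$ together with the matching shift on $A'$;
\item multiplication by a character on $A'$.
\end{itemize}
These act irreducibly on $A$. The state lies in $\DPS_k$, being a mixture of images of $\omega_0$ under local channels. It is entangled, because $\omega_0$ can be recovered by exchanging $s$ and $t$. An entangled state fails to be $k'$-extendible for all large $k'$~\cite{DPS}, so $\Delta_{k'}(\omega)>0$ for some even $k'>k$. Parts 1 and 2 give the claim.
\end{proof}

\section{Conclusions}

We have identified the regularized Upsilon-information as mutual information minus regularized entanglement, optimized over single-copy inputs. The identity fixes what the method of constant-bounded subchannels can achieve. It also shows that the Umegaki relative entropy suffices for a general strong converse, and it turns lower bounds on entanglement into upper bounds on classical capacity.

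We leave two questions open. The first is whether the bound with $E_R^\infty$ survives classical feedback. Our proof of Theorem~\ref{thm:feedback} needs stability, which the separable states lack. The second is whether the regularizations of $\Ups_k$ converge to $\Ups^\infty_{cb}$ as $k\to\infty$. Theorem~\ref{thm:hierarchy} shows only that no fixed level reaches it on all channels.

\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem:dict}
The families $\SEP$, $\PPT$, $\PPT_2$ and $\PPT'$ are admissible, and the last two are stable. They give $\Ups_\cF=\Ups_{cb}$, $\Ups_1$, $\Ups_\beta$ and $\Ups_\zeta$, respectively.
\end{lemma}
\begin{proof}
The partial transpose turns a local channel into a local channel. Moreover, $\pm X\le R$ and $\pm X'\le R'$ imply $\pm X\ox X'\le R\ox R'$. Admissibility follows from these two facts.

Semidefinite duality gives
\begin{align*}
h_{\PPT'}(M)&=\min\{\|K^\Gamma\|:\ K\ge M\},\\
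h_{\PPT_2}(M)&=\min\{\|R^\Gamma\|:\ K\ge M,\ \pm K^\Gamma\le R\}.
\end{align*}
For the second formula, write $\|R^\Gamma\|$ as the maximum of $\tr SR$ over $\|S^\Gamma\|_1\le1$ and exchange the optimizations. Minimizing over $R$ forces $S\ge0$ and gives the maximum of $\tr K\gamma$ over $\pm\gamma^\Gamma\le S$. Minimizing over $K\geq M$ then forces $\gamma\ge0$ and gives $\tr M\gamma$. In both programs, tensor products of feasible points are feasible. This proves stability.

The condition $h_\cF(M)\le1$ is now the defining condition of $\cV_{cb}$, $\cV^1_{cb}$, $\cV_\beta$ or $\cV_\zeta$, with $\sigma_B$ replaced by $\1_B$. For $\cV_\beta$ it is imposed on some $K\ge M$ instead of on $M$ itself. Conjugation by $\sigma_B^{1/2}$ acts on partially transposed operators as conjugation by $(\sigma_B^{\mathsf T})^{1/2}$. It therefore restores the state in each condition, as $\sigma_B^{\mathsf T}$ in the case of $\cV_\zeta$. The conjugation can be inverted on the support of $\sigma_B$, and each condition forces $J_\cM$ to be supported there.

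So $\cV_\SEP=\cV_{cb}$, $\cV_\PPT=\cV^1_{cb}$ and $\cV_{\PPT'}=\cV_\zeta$. The set $\cV_{\PPT_2}$ consists of the CP maps whose Choi matrix lies below that of a member of $\cV_\beta$. It gives the same infimum as $\cV_\beta$, because $D$ is non-increasing in its second argument.
\end{proof}

\begin{lemma}\label{lem:hockey}
Let $\omega$ be a state, and let $X\ge0$ satisfy $\frac12\le\tr X\le1$ and $\omega\le LX$. For every $\lambda\ge1$,
\[
D(\omega\|X)\le\log\lambda+\tr(\omega-\lambda X)_+\,\log L+3 .
\]
\end{lemma}
\begin{proof}
The state $\sigma=X/\tr X$ satisfies $\sigma\ge X$ and $D(\omega\|X)\le D(\omega\|\sigma)+1$. Frenkel's formula~\cite{Frenkel}, in the form given in~\cite{HT}, states that
\[
D(\omega\|\sigma)=\log e\int_1^\infty\Big(\frac{\tr(\omega-t\sigma)_+}{t}+\frac{\tr(\sigma-t\omega)_+}{t^2}\Big)dt .
\]
Both numerators are at most $1$. The first is at most $\tr(\omega-\lambda X)_+$ for $t\ge\lambda$, and it vanishes for $t\ge L$. The claim follows since $1+\log e<3$.
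\end{proof}

\begin{lemma}[\cite{KLS,BCWZ}]\label{lem:poly}
For every $\theta\in(0,1)$ there is $a>0$ with the following property. For all large $n$, some real polynomial $p$ of degree at most $\theta n$ satisfies $p(0)=1$ and $|p(j)|\le2^{-an}$ for $j=1,\dots,n$.
\end{lemma}
\begin{proof}
Choose $0<\mu<\theta/2$ with $h_2(\mu)<\theta\sqrt\mu$. Put $m=\lceil\mu n\rceil$ and $l=\lfloor\theta n/2\rfloor$. With the Chebyshev polynomial $T_l$, define
\[
p(x)=\prod_{i=1}^m\Big(1-\frac xi\Big)\cdot\frac{T_l\big(\frac{n+m-2x}{n-m}\big)}{T_l\big(\frac{n+m}{n-m}\big)} .
\]
Then $p(0)=1$, and $p$ vanishes at $1,\dots,m$. At an integer $m<j\le n$, the product has modulus at most $\binom nm$ and the numerator has modulus at most $1$. The denominator is at least $\frac12e^{2l\sqrt\mu}$. Hence $|p(j)|\le2^{n(h_2(\mu)-\theta\sqrt\mu+o(1))}$.
\end{proof}

\end{document}
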